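\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Minimax Dynamic Regret for Few-Shot Online Meta-Learning\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An online meta-learner meets tasks one at a time, sees a few samples of each, and must use earlier tasks to solve the current one. In nonconvex and changing environments, existing gradient-based analyses control a local regret, which does not bound the losses incurred. We bound the dynamic regret itself when the task solutions in $\R^d$ lie near a drifting $k$-dimensional subspace. The tasks may come in any order, need not be diverse, and may be nonconvex, subject to a restricted secant inequality. With $m\ge k\,\mathrm{polylog}(dT)$ samples per task and $m\le d/4$, our polynomial-time algorithm has regret
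\[
\tO\Big(\frac{\sigma^2kT}{m}+\frac dm(k+V)+T^{1/3}\Big(\frac{\sigma^2dV}{m}\Big)^{2/3}\Big)
\]
with high probability, plus an approximation term. Here $T$ is the number of tasks, $\sigma$ is the noise level and $V$ is the path length of the subspace. The algorithm does not know $k$, $\sigma$ or $V$. Without noise, and for bounded $V$, the bound is polylogarithmic in $T$. A lower bound for computationally unrestricted learners shows that every term is necessary up to logarithmic factors.
\end{abstract}

\section{Introduction}
A learner that has solved many related problems should need little data for the next one. \textit{Meta-learning} pursues this aim by extracting from past tasks an initialization \cite{finn17} or a representation \cite{raghu}, which is then adapted to each new task from a few samples. In \textit{online meta-learning} \cite{finn19} the tasks arrive in sequence, and the agent is evaluated on each of them.

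Let $f_t$ be the expected loss of task $t$, and let $\hat x_t$ be the model obtained after adaptation. The \textit{dynamic regret} \cite{besbes} is
\begin{equation}\label{eq:reg}
DR(T)\triangleq\sum_{t=1}^T f_t(\hat x_t)-\sum_{t=1}^T\min_{x}f_t(x).
\end{equation}
For nonconvex problems this quantity is usually replaced by a \textit{local} regret, built from gradients averaged over a window \cite{hazan,aydore}. Zhuang et al.\ \cite{zhuang} took this route for online meta-learning, and Nazari and Khorram \cite{nazari} sought logarithmic bounds of this kind in changing environments and with high probability. Small local regret, however, is compatible with linear dynamic regret \cite{hallak}, so it does not show that past tasks help with new ones. Guarantees on the loss for general nonconvex sequences rely on a global optimization oracle \cite{suggala,xu}.

We ask for a bound on \eqref{eq:reg} by an efficient algorithm. This requires shared structure, and we use the standard nonconvex model of meta-learning: the task solutions lie near a subspace of dimension $k\ll d$ \cite{du,tripuraneni}. We allow the subspace to move. The interesting regime is \textit{few-shot}, with $m\ll d$ samples per task, since then no task can be solved on its own.

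Earlier results for this model cover parts of the question. Empirical risk minimization \cite{du} and exponential weights \cite{alquier} are not known to be efficient. Spectral and alternating methods \cite{tripuraneni,thekumparampil,collins,nayer,niu} are efficient, but they treat a fixed subspace and \textit{diverse} tasks, which excite all of its directions. Among their analyses, those we know whose error vanishes with the noise use isotropic covariates and at least order $dk^2$ samples in total. Isotropy can be removed by whitening each task, at the price of about $d$ samples per task \cite{zhang}. Trace-norm regularization needs no diversity, but its error bound does not vanish with the noise \cite{boursier}. Lifelong learners \cite{balcan,cao} accept any task order, but solve some tasks from scratch. Convex online meta-learners \cite{bullins,khodak} accept arbitrary data, with slower rates of order $m^{-1/2}$ per task.

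In this paper we give an efficient few-shot learner that needs neither diversity nor isotropy nor a fixed subspace. Our first result (Theorem~\ref{thm:count}) says that it solves all but $\tO(dk/m)$ tasks to the noise level, however long the sequence is. Each later change of one direction of the subspace costs $\tO(d/m)$ further tasks. Our main result (Theorem~\ref{thm:regret}) bounds the dynamic regret under arbitrary drift, with high probability. Theorem~\ref{thm:lower} gives a matching lower bound for all learners. To our knowledge, the efficient guarantee is new even for a fixed subspace and linear regression, and the minimax rate under drift was not known even without computational constraints.

$\mathbf{Outline.}$ Section~\ref{sec:pre} describes the model and Section~\ref{sec:alg} the algorithm. Section~\ref{sec:hp} gives the high probability guarantees, and Section~\ref{sec:lb} shows that they are optimal. Section~\ref{sec:con} concludes. All proofs are in the supplementary material.

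\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_*$ for the nuclear norm, and $\ip AB=\tr(AB)$ for symmetric matrices. The orthogonal projector onto a subspace $W$ is $\Pi_W$, and $\|Y\|_{L_p}=(\E|Y|^p)^{1/p}$. The algorithm takes an accuracy $\epsilon\in(0,1/2]$ and a confidence $\delta\in(0,1)$. The notation $\tO$ hides the constants $\kappa,\rho$ introduced below and powers of $\ln(dT/(\epsilon\delta))$.

\section{Preliminaries}\label{sec:pre}
\subsection{Online Meta-Learning Framework}
We use the protocol of \cite{finn19}. An arbitrary sequence of $T$ tasks is fixed in advance. Task $t$ has a sample loss $\ell_t(x;\xi)\ge0$, with $f_t(x)=\E\,\ell_t(x;\xi)$ and $\nabla f_t(x)=\E\,\nabla\ell_t(x;\xi)$. In round $t$ the agent receives a training set $\mathcal D^{tr}_t$, outputs $\hat x_t\in\R^d$, and then receives a test set $\mathcal D^{ts}_t$. Each set holds $m$ fresh independent samples from task $t$.

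Fix constants $\kappa,\rho\ge1$ and a noise level $\sigma\in[0,1]$.

\begin{assum}\label{a:loss}
Each $f_t$ has a $\kappa$-Lipschitz gradient and a minimizer $x_t^*$ such that $\|x_t^*\|\le1$, $f_t^*\triangleq f_t(x_t^*)\le\sigma^2$, and
\begin{equation}\label{eq:rsi}
\ip{\nabla f_t(x)}{x-x_t^*}\ge\|x-x_t^*\|^2\qquad\text{for all }x.
\end{equation}
\end{assum}

\begin{assum}\label{a:noise}
For all $t$, all $x$, all unit vectors $e$ and all $p\ge2$,
\[
\|\ip{e}{\nabla\ell_t(x;\xi)-\nabla f_t(x)}\|_{L_p}\le\kappa p^\rho\sqrt{f_t(x)},\qquad
\|\ell_t(x;\xi)-f_t(x)\|_{L_p}\le\kappa p^\rho f_t(x).
\]
\end{assum}

The restricted secant inequality \eqref{eq:rsi} does not imply convexity. The assumptions cover the following problems, with square loss and independent Gaussian label noise.
\begin{enumerate}
\item[(i)] Linear regression with sub-Gaussian covariates whose second moment matrix is at least $I$. Their law may be unknown and different for every task.
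\item[(ii)] The same with a link function $\varphi$ such that $1\le\varphi'\le C$ and $|\varphi''(s)|\le C/(1+|s|)$. These losses can be nonconvex.
\item[(iii)] Regression on polynomials of bounded degree in a Gaussian input, written in the Hermite basis. Here $d$ is the number of basis functions, and Assumption~\ref{a:noise} follows from hypercontractivity.
\end{enumerate}

\subsection{Drifting Representations}
We compare with any fixed sequence of subspaces $U_1,\dots,U_T$ of dimension at most $k$, where $1\le k\le d$. Define
\[
\alpha_t\triangleq\dist(x_t^*,U_t),\qquad
V\triangleq\sum_{t=2}^T\|\Pi_{U_t}-\Pi_{U_{t-1}}\|_*,\qquad
S\triangleq\sum_{t=2}^T\rank(\Pi_{U_t}-\Pi_{U_{t-1}}).
\]
Thus $V$ measures gradual drift and $S$ counts changed directions. Even when $V=0$, the solutions $x_t^*$ may jump by a constant distance in every round. A common initialization near all solutions corresponds to $k=1$. In example (iii), two-layer networks with a polynomial activation and a common hidden layer of width $k$ have $V=0$ and $\alpha_t=0$.

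\section{Algorithm}\label{sec:alg}
The meta-learner is a \textit{soft projection}, that is, a matrix $0\preceq P\preceq I$ of small trace. At the inner level (Algorithm~\ref{alg:adapt}) we run gradient descent on
\begin{equation}\label{eq:h}
h(z)\triangleq f_t(P^{1/2}z)+\tfrac12z^\top(I-P)z,
\end{equation}
and use the model $x=P^{1/2}z$. At the outer level we take a mirror step with the regularizer
\[
R(P)\triangleq\tr(P\ln P-P)-\ln\det(I-P)\quad\text{on}\quad
\mathcal P_K\triangleq\{0\prec P\prec I:\ \tr P\le K+1\}.
\]
With $D_R$ the Bregman divergence of $R$, the step for a vector $\tilde u$ and a stepsize $\eta\ge0$ is
\begin{equation}\label{eq:md}
P^+=\argmin_{X\in\mathcal P_K}\ D_R(X,P)-\eta\,\tilde u^\top X\tilde u .
\end{equation}
Explicitly, let $\psi(s)=\ln s+1/(1-s)$, an increasing bijection from $(0,1)$ to $\R$. Then $P^+=\psi^{-1}(\psi(P)+\eta\tilde u\tilde u^\top-\mu I)$, where $\mu\ge0$ is the least value for which $\tr P^+\le K+1$. The step therefore takes one eigendecomposition and scalar root finding.

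Algorithm~\ref{alg:main} runs several copies of this scheme, called \textit{experts}. There is one expert for each choice of a rank budget $K\in[1,4d]$, a window $w\in[1,2T]$ and a level $a\in[\epsilon,4\kappa]$, all powers of two, and of a mode, \textit{lazy} or \textit{eager}. Their number $J$ is $\tO(1)$. The remaining parameters are
\begin{gather*}
\theta=\frac1{11\kappa^2},\qquad \gamma=\frac1{44\kappa^2},\qquad
N=1+\Big\lceil\frac1\theta\ln\frac{48\kappa^2T}{\epsilon}\Big\rceil,\qquad n=\Big\lfloor\frac m{2N}\Big\rfloor,\\
p=\ln\frac{T(J+1)(N+4)}{\delta},\qquad \lambda=\frac{30\kappa^2p^{2\rho+1}}{n},\qquad G=\frac{2(2\kappa+\lambda d)}{\gamma}.
\end{gather*}
Writing $\chi\triangleq1+d/m$, we have $\lambda=\tO(1/m)$ and $G=\tO(\chi)$ whenever $m\ge2N$.

\begin{algorithm}[t]
\caption{$\textsc{Adapt}(P,\mathcal D)$}\label{alg:adapt}
\begin{algorithmic}[1]
\STATE Take $N$ disjoint batches of size $n$ from $\mathcal D$, and set $z_1=0$.
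\FOR{$i=1,\dots,N$}
\STATE Let $g_i$ be the gradient of \eqref{eq:h} at $z_i$, with $f_t$ replaced by the mean loss on batch $i$.
\STATE $z_{i+1}=z_i-g_i/\kappa$.
\ENDFOR
\STATE Return $z_i$ for the first $i$ with $\|g_i\|^2\le\theta\sum_{j=i}^N\|g_j\|^2$, or $z_N$ if there is none.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Soft-Projection Meta-Learner (\textsc{Spml})}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $T,m,\kappa,\rho,\epsilon,\delta$.
\FOR{$t=1,\dots,T$}
\STATE Each expert whose window $w$ divides $t-1$ resets its matrix to $P=I/(2d)$.
\STATE Each expert computes $z=\textsc{Adapt}(P,\text{first half of }\mathcal D_t^{tr})$ and $x=P^{1/2}z$.
\STATE Let $\Pi$ be the projector onto the span of the $J$ vectors $x$.
\STATE Output $\hat x_t=\Pi\,\textsc{Adapt}(\Pi,\text{second half of }\mathcal D_t^{tr})$.
\STATE Receive $\mathcal D_t^{ts}$, and let $\tilde f_t$ be the mean loss on it.
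\FOR{each expert}
\STATE $\tilde u=x-\nabla\tilde f_t(x)$ and $\tilde h=\tilde f_t(x)+\frac12z^\top(I-P)z$.
\STATE $\eta=0$ if the expert is lazy and $\tilde h<a$; otherwise $\eta=1/(G\max\{\tilde h,a\})$.
\STATE Update $P$ by \eqref{eq:md}.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Three features of \textsc{Spml} drive the analysis. First, the outer step uses the point reached by one more gradient step, so its noise shrinks as the adapted model improves. Second, that noise can still be $d/m$ times larger than the loss, and the two parts of $R$ deal with it separately. The entropy controls the noise alone, and the barrier controls its product with the signal. This permits a stepsize inversely proportional to the loss. Third, the experts are combined inside each task, so the agent competes with the best expert on every single task.

Several ingredients have precedents. Penalties of the form $x^\top P^{-1}x$ come from convex multi-task learning and low-rank relaxations \cite{argyriou,mcdonald,bertsimas}, and a regularizer is learned during rank-constrained optimization in \cite{axiotis}. Entropic updates of soft projections come from online PCA \cite{warmuth}. Sums of an entropy and a barrier appear in bandit problems \cite{bubeck}. Dyadic restarts are standard \cite{daniely}, and the exponents in $T^{1/3}V^{2/3}$ are those of total-variation forecasting \cite{baby}.

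\section{Convergence Analysis with High Probability}\label{sec:hp}
Throughout this section Assumptions~\ref{a:loss} and \ref{a:noise} hold. We put $C_0=1200\kappa^3$ and require $m\ge2N$ and
\begin{equation}\label{eq:m}
C_0N\lambda(k+J)\le1 .
\end{equation}
Both conditions hold once $m$ exceeds a threshold of order $\tO(k)$. We begin with the sampling error.

\begin{lem}\label{lem:conc}
Fix $x$ and $A\succeq0$. Let $\tilde f$ be the mean loss on at least $n$ fresh samples of task $t$, and let $\nu=\nabla f_t(x)-\nabla\tilde f(x)$. Each of the inequalities
\[
\nu^\top A\nu\le\lambda\tr(A)f_t(x),\qquad (\tilde f(x)-f_t(x))^2\le\lambda f_t(x)^2
\]
holds with probability at least $1-e^{-p}$.
\end{lem}

For a call of \textsc{Adapt} with matrix $P$, put $\tau=\lambda\tr P$. We call it \textit{accurate} if $26N\tau\le\kappa\theta$ and $\|g_i-\nabla h(z_i)\|^2\le\tau h(z_i)$ for all $i$. For its output $z$, define
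\[
x=P^{1/2}z,\qquad u=x-\nabla f_t(x),\qquad H=h(z)-f_t^*\ \ge\ f_t(x)-f_t^* .
\]
The function $h$ may be nonconvex, and we do not need to minimize it. It suffices that its gradient be small relative to $H$.

\begin{lem}\label{lem:inner}
The output of an accurate call satisfies $h(z)\le5\kappa$ and
\[
\|\nabla h(z)\|^2\le9\kappa\theta H+26N\tau\sigma^2+\epsilon/T .
\]
\end{lem}

The next lemma turns this local property into a comparison with every subspace.

\begin{lem}\label{lem:key}
For an accurate call and any subspace $W$, with $\Delta=\dist(x_t^*,W)$,
\begin{equation}\label{eq:key}
u^\top(\Pi_W-P)u\ \ge\ H/\kappa-22\kappa^2\Delta^2-26N\tau\sigma^2-\epsilon/T .
\end{equation}
Moreover, $\|u\|\le5\kappa$, $\ u^\top(I-P)u\le2\kappa H$, and $\|(\Pi_W-P)u\|^2\le12\kappa H+4\Delta^2$.
\end{lem}

For given $u$, the left side of \eqref{eq:key} is linear in $P$. The following deterministic lemma lets the outer level control it.

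\begin{lem}\label{lem:md}
Apply \eqref{eq:md} repeatedly from $P_1=I/(2d)$, with vectors $\tilde u_t=u_t+\nu_t$ and stepsizes $\eta_t\ge0$. Put $b_t=u_t^\top(I-P_t)u_t$, and suppose that $\eta_t(b_t+\|\nu_t\|^2)\le\gamma$ for all $t$. Then, for every subspace $W$ with $\dim W\le K$ and every $\beta\in(0,1/2]$,
\[
\sum_t\eta_t\,\tilde u_t^\top(\Pi_W-P_t)\tilde u_t\le K\ln\frac{2d}\beta+\sum_t\eta_t\big(5\gamma b_t+\nu_t^\top P_t\nu_t+\beta\|\tilde u_t\|^2\big).
\]
\end{lem}

An expert is \textit{relevant} if its rank budget lies in $[2k,4k)$. A \textit{run} of an expert is the interval from one of its resets up to the next, or up to the end of the sequence. We write $h_t,\tilde h_t,H_t,\eta_t$ for its values of $h(z),\tilde h,H,\eta$ in round $t$.

\begin{lem}\label{lem:run}
Attach to each run of each relevant expert a nonrandom subspace $W$ of dimension at most $2k$. With probability at least $1-\delta$, every relevant expert satisfies the following.
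\begin{enumerate}
\item[(a)] In every round, $h_t\le5\kappa$ and $h_t/2\le\tilde h_t\le2h_t$.
\item[(b)] In every round, $f_t(\hat x_t)-f_t^*\le C_0(H_t+N\lambda J\sigma^2+\epsilon/T)$.
\item[(c)] On every run $\mathcal I$, $\ \sum_{t\in\mathcal I}\eta_t\big[H_t-C_0\dist(x_t^*,W)^2-C_0N\lambda k\sigma^2\big]\le\tO(k)$.
\end{enumerate}
\end{lem}

It remains to replace the moving subspace by a few fixed ones. A \textit{dyadic interval} is a set $\{jw+1,\dots,(j+1)w\}\cap\{1,\dots,T\}$, where $w\le2T$ is a power of two. It is a run of every expert with window $w$.

\begin{lem}\label{lem:part}
For every $r>0$, the rounds can be split into at most $1+k^{-1}\min\{S,V/r\}\lceil\log_2T\rceil$ dyadic intervals with the following property. Each interval has a subspace $W$ of dimension at most $2k$ such that $\dist(x_t^*,W)\le\alpha_t+r$ throughout the interval.
\end{lem}

We can now count the tasks on which the agent fails.

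\begin{thm}\label{thm:count}
Let $s\ge\max\{\epsilon,\sigma^2,\max_t\alpha_t^2\}$. There is a constant $C$, depending only on $\kappa$, such that with probability at least $1-\delta$ the outputs of \textsc{Spml} satisfy
\[
\#\{t:\ f_t(\hat x_t)-f_t^*>Cs\}\le\tO\Big(\big(1+\tfrac dm\big)\big(k+\min\{S,V/\sqrt s\}\big)\Big).
\]
\end{thm}

\begin{cor}\label{cor:fixed}
Suppose that $\sigma=0$, $m\le d$, and all $x_t^*$ lie in one subspace of dimension $k$. With probability at least $1-\delta$, all but $\tO(dk/m)$ tasks are solved to accuracy $C\epsilon$.
\end{cor}

This is Theorem~\ref{thm:count} with $s=\epsilon$ and $S=0$. The failed tasks hold $\tO(dk)$ samples in total, which is the number of parameters of the subspace up to logarithms. The accuracy enters only through $\ln(1/\epsilon)$, and the singular values of $[x_1^*,\dots,x_T^*]$ do not enter at all. In matrix completion, a similar recovery of most of a matrix without incoherence was obtained in \cite{kelner}.

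Our main result combines such counts over all accuracy levels.

\begin{thm}\label{thm:regret}
Run \textsc{Spml} with $\epsilon=1/(2T)$. For every $k$ satisfying \eqref{eq:m} and every sequence $U_1,\dots,U_T$ of subspaces of dimension at most $k$, with probability at least $1-\delta$,
\[
DR(T)\le\tO\Big(\sum_{t=1}^T\alpha_t^2+\frac{\sigma^2kT}{m}+\chi(k+V)+T^{1/3}(\sigma^2\chi V)^{2/3}\Big),\qquad\chi=1+\frac dm .
\]
\end{thm}

The second term would be paid even if the subspaces were known. The third is the cost of discovering new directions, and the fourth is the cost of tracking them through noise. Setting $\sigma=0$ and $\alpha_t=0$ leaves only the third.

\begin{cor}\label{cor:log}
If $\sigma=0$ and $x_t^*\in U_t$ for all $t$, then with probability at least $1-\delta$,
\[
DR(T)\le\big(1+\tfrac dm\big)(k+V)\,\mathrm{polylog}(2dT/\delta).
\]
\end{cor}

\section{Minimax Analysis in Expectation}\label{sec:lb}
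The lower bound holds for the simplest tasks in our class. In \textit{Gaussian regression} a sample is $\xi=(v,y)$, with $v\sim\mathcal N(0,I_d)$ and $y\sim\mathcal N(\ip v{x_t^*},\sigma^2)$ given $v$. The loss is $\ell_t(x;\xi)=\frac12(\ip vx-y)^2$, so $f_t(x)-f_t^*=\frac12\|x-x_t^*\|^2$. Both assumptions hold with $\rho=1$ and an absolute constant $\kappa$.

Let $\mathcal G(k,V)$ be the set of such task sequences with $\|x_t^*\|\le1$ and $x_t^*\in U_t$, for some subspaces of dimension at most $k$ and path length at most $V$. Put
\[
\mathcal R\triangleq\min\Big\{T,\ \frac{\sigma^2kT}{m}+\frac dm(k+V)+T^{1/3}\Big(\frac{\sigma^2dV}{m}\Big)^{2/3}\Big\}.
\]

\begin{thm}\label{thm:lower}
Let $k\le m\le d/4$, $\sigma\in[0,1]$ and $V\ge0$. For every learner there is a sequence in $\mathcal G(k,V)$ on which $\E[DR(T)]\ge c\,\mathcal R$, where $c>0$ is an absolute constant.
\end{thm}

\begin{cor}\label{cor:minimax}
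If $k\,\mathrm{polylog}(dT)\le m\le d/4$, then the minimax expected dynamic regret over $\mathcal G(k,V)$ equals $\mathcal R$ up to logarithmic factors. It is attained in polynomial time without knowledge of $k$, $\sigma$ or $V$.
\end{cor}

\section{Conclusion}\label{sec:con}
We determined, up to logarithms, the dynamic regret of few-shot online meta-learning with a drifting linear representation, and attained it efficiently with high probability. The result does not cover arbitrary smooth losses: it uses the secant inequality \eqref{eq:rsi} and treats the conditioning $\kappa$ of each task as a constant. We have not optimized the dependence on $\kappa$ or the logarithms. It remains open whether the same rate can be reached with $\tO(dk)$ memory in place of a $d\times d$ matrix.

\appendix
\newpage
\begin{center}{\LARGE Supplementary Material}\end{center}
We prove the results in the order in which they were stated. The task index is dropped when only one task is involved.

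\subsection*{Details of Section \ref{sec:hp}}
Assumption~\ref{a:loss} gives, for all $x$,
\begin{equation}\label{eq:basic}
\tfrac12\|x-x^*\|^2\le f(x)-f^*\le\tfrac\kappa2\|x-x^*\|^2,\qquad \|\nabla f(x)\|^2\le2\kappa(f(x)-f^*).
\end{equation}
The first inequality follows by integrating \eqref{eq:rsi} along the segment from $x^*$ to $x$. The other two follow from smoothness.

\subsubsection*{PROOF OF LEMMA \ref{lem:conc}}
\begin{proof}
Let $\bar Y$ be the mean of at least $n$ independent copies of a centered variable $Y$. Symmetrization and the inequalities of Khintchine and Minkowski give $\|\bar Y\|_{L_p}\le2\sqrt{p/n}\,\|Y\|_{L_p}$. Write $A=\sum_ia_ie_ie_i^\top$ in an orthonormal eigenbasis. Since $p\ge2$, Assumption~\ref{a:noise} yields
\[
\|\nu^\top A\nu\|_{L_{p/2}}\le\sum_ia_i\|\ip{e_i}\nu\|_{L_p}^2\le\frac{4\kappa^2p^{2\rho+1}}{n}\tr(A)f(x).
\]
By Markov's inequality, a nonnegative variable exceeds $e^2$ times its $L_{p/2}$ norm with probability at most $e^{-p}$. As $4e^2\le30$, the first claim follows. The second is the same argument for the scalar $\ell(x;\xi)-f(x)$.
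\end{proof}

\subsubsection*{PROOF OF LEMMA \ref{lem:inner}}
\begin{proof}
Since $\kappa P+(I-P)\preceq\kappa I$, we have $h(z+v)\le h(z)+\ip{\nabla h(z)}v+\frac\kappa2\|v\|^2$. Put $\zeta_i=g_i-\nabla h(z_i)$. Then
\[
h(z_{i+1})\le h(z_i)-\frac{\|\nabla h(z_i)\|^2-\|\zeta_i\|^2}{2\kappa}\le h(z_i)-\frac{\|g_i\|^2}{4\kappa}+\frac{\tau h(z_i)}{\kappa},
\]
where we used $\|\nabla h(z_i)\|^2\ge\frac12\|g_i\|^2-\|\zeta_i\|^2$. As $N\tau\le1$, it follows that $h(z_j)\le3h(z_i)$ for $j\ge i$. Also $h(z_1)=f(0)\le3\kappa/2$ by \eqref{eq:basic}, so $h(z_j)\le5\kappa$ for all $j$.

Let $s_i=\sum_{j=i}^N\|g_j\|^2$. Summing the last display and using $h\ge f^*$ gives
\begin{equation}\label{eq:tail}
s_i\le4\kappa(h(z_i)-f^*)+12N\tau h(z_i).
\end{equation}
In particular $s_1\le24\kappa^2$. If the returned index $i$ passes the test in Algorithm~\ref{alg:adapt}, then $\|g_i\|^2\le\theta s_i$. If no index passes, then $s_{j+1}\le(1-\theta)s_j$ for all $j<N$, and hence
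\[
\|g_N\|^2=s_N\le24\kappa^2(1-\theta)^{N-1}\le\epsilon/(2T).
\]
In both cases, \eqref{eq:tail} and $\|\nabla h(z_i)\|^2\le2\|g_i\|^2+2\tau h(z_i)$ show that the output satisfies
\[
\|\nabla h(z)\|^2\le8\kappa\theta H+26N\tau h(z)+\epsilon/T .
\]
Finally, $h(z)\le H+\sigma^2$ and $26N\tau\le\kappa\theta$.
\end{proof}

\subsubsection*{PROOF OF LEMMA \ref{lem:key}}
\begin{proof}
Put $q=z^\top(I-P)z$ and $E=\|\nabla f(x)\|^2+q$. Since $H=f(x)-f^*+q/2$, \eqref{eq:basic} gives
\begin{equation}\label{eq:EH}
E\le2\kappa H,\qquad \|x-x^*\|^2+q\ge2H/\kappa .
\end{equation}
We have $\nabla h(z)=P^{1/2}\nabla f(x)+(I-P)z=z-P^{1/2}u$. Therefore
\begin{equation}\label{eq:id}
E=\|P^{1/2}z-u\|^2+q=\|z\|^2-2\ip z{P^{1/2}u}+\|u\|^2=\|\nabla h(z)\|^2+u^\top(I-P)u .
\end{equation}
On the other hand, \eqref{eq:rsi} and \eqref{eq:EH} give
\begin{align}
\|u-x^*\|^2&=\|x-x^*\|^2-2\ip{\nabla f(x)}{x-x^*}+\|\nabla f(x)\|^2\nonumber\\
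&\le\|\nabla f(x)\|^2-\|x-x^*\|^2\le E-2H/\kappa .\label{eq:contract}
\end{align}
Since $\dist(u,W)\le\|u-x^*\|+\Delta$, we obtain
\[
u^\top(I-\Pi_W)u\le(1+\theta)\|u-x^*\|^2+\frac2\theta\Delta^2\le E-\frac{2H}\kappa+2\kappa\theta H+\frac2\theta\Delta^2 .
\]
Subtract this from the expression for $u^\top(I-P)u$ given by \eqref{eq:id}, and apply Lemma~\ref{lem:inner}:
\[
u^\top(\Pi_W-P)u\ge\Big(\frac2\kappa-11\kappa\theta\Big)H-\frac2\theta\Delta^2-26N\tau\sigma^2-\frac\epsilon T .
\]
This is \eqref{eq:key}, because $\theta=1/(11\kappa^2)$.

By \eqref{eq:EH}--\eqref{eq:contract}, both $u^\top(I-P)u$ and $\|u-x^*\|^2$ are at most $2\kappa H\le10\kappa^2$. Hence $\|u\|\le5\kappa$ and $\dist(u,W)^2\le4\kappa H+2\Delta^2$. Using $(I-P)^2\preceq I-P$, we conclude that
\[
\|(\Pi_W-P)u\|^2\le2\|(I-P)u\|^2+2\dist(u,W)^2\le12\kappa H+4\Delta^2 .\qedhere
\]
\end{proof}

\subsubsection*{PROOF OF LEMMA \ref{lem:md}}
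\begin{proof}
Consider one step, and let $M=\eta\tilde u\tilde u^\top$. The optimality condition of \eqref{eq:md} gives, for every $Q\in\mathcal P_K$,
\begin{equation}\label{eq:three}
\ip{Q-P}M\le D_R(Q,P)-D_R(Q,P^+)+\big[\ip{P^+-P}M-D_R(P^+,P)\big].
\end{equation}
Write $D_R=D_1+D_2$ for the divergences of the entropy and of the barrier. Split $M=M_1+M_2$, where
\[
M_1=\eta\nu\nu^\top,\qquad M_2=\eta(uu^\top+u\nu^\top+\nu u^\top).
\]
The bracket in \eqref{eq:three} is $I_1+I_2$, with $I_j=\ip{P^+-P}{M_j}-D_j(P^+,P)$.

\textit{Bound for $I_1$.} Maximizing over all $P^+\succ0$, and then applying the Golden--Thompson inequality $\tr e^{A+B}\le\tr(e^Ae^B)$, we get
\[
I_1\le\tr e^{\ln P+M_1}-\tr P-\ip P{M_1}\le\ip P{e^{M_1}-I-M_1}\le\eta\,\nu^\top P\nu .
\]
The last step uses $0\preceq M_1\preceq I$ and $e^s-1-s\le s$ on $[0,1]$.

\textit{Bound for $I_2$.} Let $Z=(I-P)^{1/2}M_2(I-P)^{1/2}$. Its Frobenius norm satisfies
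\[
\|Z\|_F^2\le\eta^2\big(b+2\sqrt b\,\|\nu\|\big)^2\le5\eta^2b\,(b+\|\nu\|^2)\le5\gamma\eta b\le5\gamma^2\le\tfrac14 .
\]
With $Y=(I-P)^{-1/2}(I-P^+)(I-P)^{-1/2}$, we have $D_2(P^+,P)=\tr Y-d-\ln\det Y$. Hence
\[
I_2=\tr Z-\ip Y{I+Z}+d+\ln\det Y\le\tr Z-\ln\det(I+Z)\le\|Z\|_F^2\le5\gamma\eta b .
\]
Here the maximum over $Y\succ0$ is at $(I+Z)^{-1}$, and $s-\ln(1+s)\le s^2$ for $|s|\le1/2$.

Now choose $Q=(1-\beta)\Pi_W+\frac1{2d}(I-\Pi_W)\in\mathcal P_K$. It agrees with $P_1$ on $W^\perp$. Each dimension of $W$ contributes at most $\ln(2d)$ to $D_1(Q,P_1)$ and at most $\ln(1/\beta)$ to $D_2(Q,P_1)$. Also $\ip QM\ge\ip{\Pi_W}M-\beta\eta\|\tilde u\|^2$. Summing \eqref{eq:three} over $t$ proves the lemma.
\end{proof}

\subsubsection*{PROOF OF LEMMA \ref{lem:run}}
\begin{proof}
Apply Lemma~\ref{lem:conc} to every batch of every call of \textsc{Adapt}, with $A$ equal to the matrix of that call. For each relevant expert and each round, apply it also to the test set at the expert's point $x$. There we use the bound on the loss, and the bound on the gradient with $A=I$, $A=P$ and $A=vv^\top$, where $v=(\Pi_W-P)u$. In every application the point and the matrix are independent of the samples used. There are at most $T(J+1)(N+4)$ applications, so all succeed with probability at least $1-\delta$. The rest of the proof is deterministic on this event.

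A relevant expert has $\tr P\le4k$, and $\tr\Pi\le J$. By \eqref{eq:m}, the calls with these matrices are accurate. Part (a) follows from Lemma~\ref{lem:inner} and $\lambda\le1/4$.

For (b), apply \eqref{eq:key} to the call with matrix $\Pi$, taking for the subspace the range of $\Pi$. The left side is zero. The range contains the expert's point $x$, so $\Delta^2\le\|x-x_t^*\|^2\le2H_t$ by \eqref{eq:basic}. This gives (b).

For (c), write $\tilde u=u+\nu$, $b=u^\top(I-P)u$ and $\Delta=\dist(x_t^*,W)$. On our event,
\[
\|\nu\|^2\le\lambda dh_t,\qquad \nu^\top P\nu\le4\lambda kh_t,\qquad 2|\ip\nu v|\le\gamma\|v\|^2+\lambda h_t/\gamma .
\]
Since $b\le2\kappa h_t$ and $\tilde h_t\ge h_t/2$, the choice of $G$ gives $\eta_t(b+\|\nu\|^2)\le\gamma$. So Lemma~\ref{lem:md} applies to the run. By Lemma~\ref{lem:key},
\begin{align*}
&\tilde u^\top(\Pi_W-P)\tilde u-5\gamma b-\nu^\top P\nu\\
&\qquad\ge u^\top(\Pi_W-P)u-2|\ip\nu v|-2\nu^\top P\nu-5\gamma b\\
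&\qquad\ge\Big(\frac1\kappa-22\gamma\kappa\Big)H_t-23\kappa^2\Delta^2-104N\lambda k\sigma^2-52\kappa^2\lambda kh_t-\frac\epsilon T\\
&\qquad\ge\frac1{4\kappa}\big[H_t-C_0\Delta^2-C_0N\lambda k\sigma^2\big]-\frac\epsilon T .
\end{align*}
The last line uses $22\gamma\kappa=1/(2\kappa)$, $h_t\le H_t+\sigma^2$, and $52\kappa^2\lambda k\le1/(4\kappa)$, which follows from \eqref{eq:m}.

Multiply by $\eta_t$, sum over the run, and use Lemma~\ref{lem:md} with $\beta=\epsilon/T$. Since $\eta_t\le1/\epsilon$, $\|u\|\le5\kappa$ and $\eta_t\|\nu\|^2\le\gamma$, we have $\sum_t\eta_t(\beta\|\tilde u_t\|^2+\epsilon/T)\le52\kappa^2$. The sum in (c) is therefore at most $4\kappa\big(4k\ln(2dT/\epsilon)+52\kappa^2\big)$.
\end{proof}

\subsubsection*{PROOF OF LEMMA \ref{lem:part}}
\begin{proof}
The variation of an interval is the sum of $\|\Pi_{U_t}-\Pi_{U_{t-1}}\|_*$ over those $t$ for which it contains both $t-1$ and $t$. Start from the dyadic interval with $w=2^{\lceil\log_2T\rceil}$, and keep halving every interval whose variation exceeds $kr$. At each scale at most $V/(kr)$ intervals are halved. So we end with at most $1+\frac{V}{kr}\lceil\log_2T\rceil$ intervals.

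Fix one of them, with first round $t_0$. Set $W=U_{t_0}$ and go through its rounds in order. In round $t$, as long as $(I-\Pi_W)\Pi_{U_t}$ has a singular value above $r$, add the corresponding left singular vector to $W$. This deletes that singular value and leaves the others unchanged.

The potential $\|(I-\Pi_W)\Pi_{U_t}\|_*$ starts at zero. It rises by at most $kr$ in total as $t$ advances, and it falls by more than $r$ at each addition. Hence there are at most $k$ additions. For the final $W$, the operator norm of $(I-\Pi_W)\Pi_{U_t}$ is at most $r$ throughout the interval. As $\|x_t^*\|\le1$,
\[
\dist(x_t^*,W)\le\|x_t^*-\Pi_{U_t}x_t^*\|+\|(I-\Pi_W)\Pi_{U_t}x_t^*\|\le\alpha_t+r .
\]

For the bound in terms of $S$, measure variation by ranks, and halve when it exceeds $k$. The subspace $U_t$ lies in the sum of $U_{t-1}$ and the range of $\Pi_{U_t}-\Pi_{U_{t-1}}$. So on each final interval the sum $W$ of all the $U_t$ has dimension at most $2k$. We take the smaller of the two partitions.
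\end{proof}

\subsubsection*{PROOF OF THEOREM \ref{thm:count}}
\begin{proof}
Let $\underline H_t$ be the least value of $H_t$ among the relevant experts. For a power of two $a\ge\max\{\epsilon,16\sigma^2\}$, put $r_a=\sqrt{a/(16C_0)}$. We show that with probability at least $1-\delta$, for all such $a$,
\begin{equation}\label{eq:count}
\#\{t:\underline H_t>2a\}\le\tO\big(\chi(k+\min\{S,V/r_a\})\big)+\frac1{r_a^2}\sum_{t:\,\alpha_t>r_a}\alpha_t^2 .
\end{equation}
For each $a\le4\kappa$, take the partition of Lemma~\ref{lem:part} with $r=r_a$. Each of its intervals is a run of a relevant lazy expert of level $a$. Attach the subspace of the interval to that run, attach $\{0\}$ to all other runs, and work on the event of Lemma~\ref{lem:run}. For $a>4\kappa$ the left side of \eqref{eq:count} is zero, by part (a).

Consider one interval and its expert. If $\tilde h_t<a$, then $\underline H_t\le h_t<2a$. It therefore suffices to count the rounds with $\tilde h_t\ge a$, which are the rounds with $\eta_t>0$. In these rounds $G\eta_t=1/\tilde h_t\le1/a$ and $H_t\ge\tilde h_t/2-\sigma^2$. Using \eqref{eq:m} and $\dist(x_t^*,W)^2\le2\alpha_t^2+2r_a^2$, we get
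\[
G\eta_t\big[H_t-C_0\dist(x_t^*,W)^2-C_0N\lambda k\sigma^2\big]\ge\frac12-\frac{2\sigma^2+2C_0r_a^2+2C_0\alpha_t^2}{a}\ge\frac14-\frac{\alpha_t^2}{8r_a^2}.
\]
The right side is at least $\frac18\big(1-r_a^{-2}\alpha_t^2\,\mathbf 1\{\alpha_t>r_a\}\big)$. By part (c), the number of these rounds is at most $\tO(Gk)$ plus the sum of $\alpha_t^2/r_a^2$ over the rounds of the interval with $\alpha_t>r_a$. Adding over the intervals gives \eqref{eq:count}.

Now let $a$ be the least power of two with $a\ge16C_0s$. Then $r_a\ge\sqrt s\ge\alpha_t$ for all $t$, so the last term of \eqref{eq:count} vanishes. In every round with $\underline H_t\le2a$, part (b) and \eqref{eq:m} give $f_t(\hat x_t)-f_t^*\le Cs$.
\end{proof}

\subsubsection*{PROOF OF THEOREM \ref{thm:regret}}
\begin{proof}
Let $a_1$ be the least power of two with $a_1\ge\max\{\sigma^2,\epsilon\}$, so that $a_1\le1$. Put
\[
r=\max\{T^{-1/2},(a_1\chi V/T)^{1/3}\}.
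\]
Attach subspaces to the runs of the lazy experts as in the previous proof. For the relevant eager experts of level $a_1$, use the partition of Lemma~\ref{lem:part} with this $r$. We work on the event of Lemma~\ref{lem:run}, where \eqref{eq:count} holds.

If $\underline H_t>32a_1$, then $\underline H_t\in(2a,4a]$ for some power of two $a\in[16a_1,4\kappa]$. Hence
\[
\sum_t\underline H_t\le32\underbrace{\sum_t\min\{\underline H_t,a_1\}}_{I_1}+\underbrace{\sum_{16a_1\le a\le4\kappa}4a\,\#\{t:\underline H_t>2a\}}_{I_2},
\]
where $a$ ranges over powers of two.

\textit{Bound for $I_2$.} There are $\tO(1)$ levels, and $a/r_a^2=16C_0$ and $a/r_a\le8\sqrt{C_0\kappa}$ for each. So \eqref{eq:count} gives
\[
I_2\le\tO\Big(\chi(k+V)+\sum_t\alpha_t^2\Big).
\]

\textit{Bound for $I_1$.} For a relevant eager expert of level $a_1$, part (a) gives $a_1\le\max\{\tilde h_t,a_1\}\le2H_t+2a_1$. Thus
\[
G\eta_t\le\frac1{a_1},\qquad G\eta_tH_t\ge\frac{\min\{H_t,a_1\}}{4a_1}.
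\]
By part (c), each interval $\mathcal I$ of the partition satisfies
\[
\sum_{t\in\mathcal I}\min\{\underline H_t,a_1\}\le4C_0\sum_{t\in\mathcal I}\big(2\alpha_t^2+2r^2+N\lambda k\sigma^2\big)+\tO(a_1Gk).
\]
Adding over the intervals gives
\[
I_1\le\tO\Big(\sum_t\alpha_t^2+\frac{\sigma^2kT}m+\chi k+Tr^2+\frac{a_1\chi V}r\Big).
\]
By the choice of $r$, the last two terms sum to at most $1+2T^{1/3}(a_1\chi V)^{2/3}$. Moreover $a_1\le2\sigma^2+1/T$, and $T^{1/3}(\chi V/T)^{2/3}\le\chi(k+V)$.

So $\sum_t\underline H_t$ obeys the stated bound. Finally, part (b) gives $DR(T)\le C_0\sum_t\underline H_t+\tO(\sigma^2T/m+1)$.
\end{proof}

\subsection*{Details of Section \ref{sec:lb}}
\subsubsection*{PROOF OF THEOREM \ref{thm:lower}}
\begin{proof}
It suffices to treat the minimum of $T$ with each of the three terms separately. In each case we draw a random sequence from $\mathcal G(k,V)$ before the first round, and bound the average regret from below.

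We use Assouad's argument in the following form. Let $x^*=x_0+s\sum_{i\in\mathcal J}\zeta_ie_i$, where the $e_i$ are coordinate vectors and the $\zeta_i$ are independent uniform signs. Suppose that at most $M$ samples depend on these signs, with $0<Ms^2\le\sigma^2/4$. Flipping one sign changes the law of the data by at most $2Ms^2/\sigma^2\le1/2$ in Kullback--Leibler divergence, and so by at most $1/2$ in total variation. Every estimate of that sign is then wrong with probability at least $1/4$. Hence every estimator $\hat x$ satisfies
\begin{equation}\label{eq:assouad}
\E\|\hat x-x^*\|^2\ge|\mathcal J|s^2/4 .
\end{equation}

\textit{First term.} We may assume $\sigma>0$. Take $x_0=0$, $\mathcal J=\{1,\dots,k\}$ and $s^2=\sigma^2/(8m)$, with new signs in every round. The subspace is fixed, and $\|x_t^*\|\le1$ because $k\le m$. With $M=2m$, \eqref{eq:assouad} gives $\E[DR(T)]\ge\sigma^2kT/(64m)$.

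\textit{Second term.} Let $j=\lfloor d/(4m)\rfloor\ge d/(8m)$. Draw $k+\lfloor V/2\rfloor\ge(k+V)/4$ independent uniform unit vectors. Use each as $x_t^*$ for $j$ consecutive rounds, and put $x_t^*=0$ in any remaining rounds. The first $k$ vectors span the initial subspace. Each later vector is accommodated by exchanging one direction, which costs at most $2$ in nuclear norm. So the path length is at most $V$.

Each vector is measured by at most $2mj\le d/2$ covariates. Condition on these covariates, the projection of the vector onto their span, and all the data. The orthogonal component of the vector is then symmetrically distributed, and its unconditional expected squared norm is at least $1/2$. Each of these rounds therefore costs at least $1/4$ in expectation, and
\[
\E[DR(T)]\ge\frac14\min\Big\{T,\frac{d(k+V)}{32m}\Big\}.
\]

\textit{Third term.} Put $r=(\sigma^2dV/(mT))^{1/3}$, so that the term equals $Tr^2$. If $Tr^2\le dV/m$, the previous case suffices. Otherwise $r>0$ and $Tr^2>Tr^3/\sigma^2$, so $r<\sigma^2\le\sigma$. Let
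\[
j=\Big\lceil\frac{\sigma^2d}{mr^2}\Big\rceil\le\frac{2\sigma^2d}{mr^2},\qquad x_0=\frac{e_1}2,\qquad \mathcal J=\{2,\dots,d\},\qquad s=\frac r{8\sqrt d}.
\]
Draw new signs every $j$ rounds, and let $U_t$ be the line through $x_t^*$. Then $\|x_t^*\|\le1$. The angle between $x_t^*$ and $e_1$ has sine at most $r/4$, so $\|\Pi_{U_t}-e_1e_1^\top\|_*\le r/2$. Each change thus costs at most $r$, and there are at most $T/j\le V/r$ changes.

With $M=2mj$ we have $Ms^2\le\sigma^2/16$. By \eqref{eq:assouad}, $\E[DR(T)]\ge T(d-1)s^2/8\ge Tr^2/1024$.
\end{proof}

\subsubsection*{PROOF OF COROLLARY \ref{cor:minimax}}
\begin{proof}
Run \textsc{Spml} with $\epsilon=\delta=1/(2T)$, and project each output onto the unit ball. In Gaussian regression the projection does not increase the regret, and it makes the regret at most $2T$. The failure event of Theorem~\ref{thm:regret} then contributes at most $1$ to the expectation. Since $\alpha_t=0$ and $\chi\le2d/m$, we obtain $\E[DR(T)]\le\tO(\mathcal R)$. Theorem~\ref{thm:lower} gives the reverse inequality.
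\end{proof}

\end{document}
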